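# Sparse Higher-Order Transformers Can Count and Need Only One Layer per Message-Passing Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Oh and Hong showed that two sparse second-order Transformer layers approximate one step of message passing. Their proof omits the normalization of attention. Under that convention, we determine exactly what $T$ layers of any order can approximate. In particular, $T$ layers suffice for $T$ steps, which is optimal. When normalization is kept, the statement fails: no depth computes node degrees on all graphs. Our main result is that it holds again as soon as two hyperedges of maximum size have different features, anywhere in the input. The averages over the attention masks then determine the sizes of the masks. On such graphs, $\max(T,2)$ layers are necessary and sufficient for $T$ steps. On such hypergraphs, $\max(T,2)+3$ layers suffice at every order, and $T+1$ can be necessary. The networks use no identifiers, degree features or special tokens, and each kernel attention layer is evaluated exactly in linear time.

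## 1 Introduction

The higher-order Transformer of Kim et al. (2021) [1] has a token for each node and hyperedge. It has a separate attention mask for each equality pattern between query and key indices, following the equivariant basis of Maron et al. (2019) [2]. Theorem 2 of [1] states that two sparse second-order layers with kernel attention approximate a step of any message-passing network [3], and that the converse fails. Composition gives $2T$ layers for $T$ steps on graphs.

That proof drops the normalizing denominator, so that attention computes sums. The model itself computes averages. Averages retain proportions and lose multiplicities, as shown by Xu et al. (2019) [4] and Zhang and Xie (2020) [5]. Logical characterizations exhibit the same gap for mean aggregation [6] and for graph Transformers (see the survey [7]).

Several routes to counting with attention are known. TokenGT [8] uses node identifiers. Zhou et al. (2024) [9] match the $k$-dimensional Weisfeiler–Leman test by neighbor attention on all $n^k$ tuples, and also study local and simplicial variants. Stoll et al. (2025) [10] simulate Weisfeiler–Leman tests by dense softmax attention with a structural bias. Their argument needs two distinct token embeddings, which a `[cls]` token supplies. Sälzer et al. (2026) [11] obtain $1/n$ by averaging a marker. In the model of [1], however, there is no special token and no attention bias. Each mask is normalized separately, so even the query token cannot serve as a unit of measurement in the other masks.

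**Contributions.** We show that this model can nevertheless count. Call an input *heterogeneous* if two of its largest hyperedges differ in their features, including those of their nodes and other faces. The two hyperedges may be anywhere, and features may repeat arbitrarily often. We prove the following bounds on the depth needed for $T$ message-passing steps.

| Attention | Order $k$ | Inputs | Sufficient | Necessary |
|---|---|---|---|---|
| unnormalized, from [1] | $2$ | all | $2T$ | |
| unnormalized | any | all | $T$ | $T$ |
| normalized | $2$ | heterogeneous | $\max(T,2)$ | $\max(T,2)$ |
| normalized | $\ge3$ | heterogeneous | $\max(T,2)+3$ | $T+1$ |
| normalized | any | all | no depth | |

The main work is in the two heterogeneous rows, which rest on a combinatorial theorem that recovers counts from proportions (Theorem 1). We also identify the full class of approximable functions at each depth, and show how to evaluate the exact masks in linear time.

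## 2 Preliminary

This section fixes the inputs, the networks, and the two colorings that describe their power. Throughout, $k\ge2$ and $[n]=\{1,\dots,n\}$. For $\mathbf j\in[n]^k$ and $f:[k]\to[k]$, write $\mathbf j\circ f=(j_{f(1)},\dots,j_{f(k)})$. The *pattern* $\operatorname{pat}(\mathbf j)$ records which entries of $\mathbf j$ are equal.

**Hypergraphs as sparse tensors.** An *input* $G=(E,\mathbf A)$ consists of $m$ *tokens* $E\subseteq[n]^k$ with features $\mathbf A_{\mathbf j}\in\mathbb R^d$. We require that $E$ contain every $(v,\dots,v)$ and be closed under all maps $\mathbf j\mapsto\mathbf j\circ f$. This is the projection rule of [1, Section 4.2], applied at order $k$. A hypergraph with $e$ hyperedges of size at most $k$ gives $m\le n+k^ke$. For $k=2$, the tokens are the nodes and both orientations of each edge. Edge directions can be stored in the features.

A *face* is the empty set or the set of entries of a token, and an $s$-face has $s$ elements. We identify an ordered face $(v_1,\dots,v_s)$ with the token $(v_1,\dots,v_s,v_s,\dots,v_s)$. The *rank* of $G$ is its largest face size, which we assume is at least two. A *compact family* is a finite union of sets $\{E\}\times K$, where each $K$ is a compact set of feature assignments.

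**Sparse Transformer layers.** Put
$$\widehat{\mathbf A}_{\mathbf j}=\big(\operatorname{pat}(\mathbf j),(\mathbf A_{\mathbf j\circ f})_f\big).$$
A *lightweight* linear layer [1, Section 4.1] outputs at $\mathbf j$ an affine function of $(\mathbf A_{\mathbf j\circ f})_f$, with coefficients depending on $\operatorname{pat}(\mathbf j)$. Each equality pattern $\mu$ of $2k$ indices gives a *mask* $N_\mu(\mathbf j)=\{\mathbf i\in E:(\mathbf i,\mathbf j)\in\mu\}$. A Transformer layer is
$$\operatorname{Attn}(\mathbf A)_{\mathbf j}=\sum_{h,\mu}\ \sum_{\mathbf i\in N_\mu(\mathbf j)}\frac{\kappa(\mathbf Q^{h,\mu}_{\mathbf j},\mathbf K^{h,\mu}_{\mathbf i})}{Z^{h,\mu}_{\mathbf j}}\,\mathbf A_{\mathbf i}w^V_{h,\mu}w^O_{h,\mu},\qquad \operatorname{Enc}=\operatorname{Attn}+\operatorname{MLP}\circ\operatorname{Attn}.\tag{1}$$
Queries and keys come from lightweight layers, and the MLP consists of two lightweight layers with a ReLU between them. The layer is *normalized* if $Z^{h,\mu}_{\mathbf j}$ is the sum of the kernel values over the mask, and *unnormalized* if it is $1$. Empty masks contribute zero.

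A $T$-layer Transformer consists of a lightweight input projection, $T$ layers (1), and a linear output map at each token. The projection copies node features to hyperedges, as in the first step of the proof in [1]. Widths and numbers of heads are unrestricted. As in the theory of [1], we omit layer normalization.

The kernel $\kappa$ is fixed, positive and continuous. We assume that, for some vectors $q,u$, the function $\psi(z)=\kappa(q,zu)$ is smooth and not a polynomial on some open interval. This holds for softmax. It also holds for kernel attention $\kappa(x,y)=\phi(x)^\top\phi(y)$ with $\phi=\mathrm{elu}+1$ [12] or with any fixed set of positive Performer features [13].

**Sum and mean colors.** Let $\mathsf S_0(\mathbf j)=\mathsf M_0(\mathbf j)=\widehat{\mathbf A}_{\mathbf j}$, and let
$$\mathsf S_{t+1}(\mathbf j)=\Big(\operatorname{pat}(\mathbf j),\ \big(\{\!\{\mathsf S_t(\mathbf i):\mathbf i\in N_\mu(\mathbf j\circ f)\}\!\}\big)_{\mu,f}\Big).$$
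Define $\mathsf M_{t+1}$ from $\mathsf M_t$ in the same way, but replace each nonempty multiset by its probability distribution. A color *determines* a quantity if equal colors imply equal values, even across different inputs.

Clearly $\mathsf S_t$ determines $\mathsf M_t$. A color of $\mathbf j$ determines its earlier colors and the same-round colors of all $\mathbf j\circ f$. Since the masks partition $E$, the color $\mathsf M_{t+1}(\mathbf j)$ determines the *set* of $\mathsf M_t$ colors in the input. Likewise, $\mathsf S_{t+1}(\mathbf j)$ determines the *multiset* of $\mathsf S_t$ colors.

**Message passing.** An order-$k$ message-passing network starts from $h^0=\mathbf A$ and computes
$$h^{t+1}_{\mathbf j}=U_t\Big(\widehat h^t_{\mathbf j},\ \sum_\mu\sum_{\mathbf i\in N_\mu(\mathbf j)}\Phi_{t,\mu}(\widehat h^t_{\mathbf j},\widehat h^t_{\mathbf i})\Big),\tag{2}$$
where $U_t$ and $\Phi_{t,\mu}$ are continuous. Taking $\mathbf j=(v,v)$ and $\mathbf i=(u,v)$ gives the networks of [3]. Equation (2) also covers global sum pooling and the sparse order-$k$ equivariant linear layers of [1]. By induction, $h^T$ is continuous and is determined by $\mathsf S_T$.

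## 3 Counting with Normalized Attention

We first reduce approximation to a comparison of the two colorings, and then carry out that comparison.

### 3.1 Colors characterize Transformers at each depth

**Proposition 1.** *Let $T\ge1$, and let $F$ be a continuous vector-valued function on the tokens of a compact family. Then $F$ is a uniform limit of normalized $T$-layer Transformers if and only if $\mathsf M_T$ determines $F$. The same holds for unnormalized Transformers and $\mathsf S_T$.*

*Proof.* See Appendix A.1. ∎

The passage from separation to approximation follows the Stone–Weierstrass method of [14, 15]. To obtain the exact depth, we let the attention kernel supply the nonlinearity of the first round of messages.

### 3.2 Proportions determine counts

Two faces are *alike in round $t$* if they have orderings with the same $\mathsf M_t$ color. An input is *$t$-heterogeneous* if two of its largest faces are not alike in round $t$. *Heterogeneous* means $0$-heterogeneous, which can be read directly from the features.

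**Theorem 1.** *Let $T\ge2$. Let $\mathbf j$ be a token of a heterogeneous input $G$, and let $\mathbf j'$ be a token of any input $G'$.*

1. *For every $k$, if $\mathsf M_{T+3}(\mathbf j)=\mathsf M_{T+3}(\mathbf j')$, then $\mathsf S_T(\mathbf j)=\mathsf S_T(\mathbf j')$.*
2. *For $k=2$, we have $\mathsf M_T(\mathbf j)=\mathsf M_T(\mathbf j')$ if and only if $\mathsf S_T(\mathbf j)=\mathsf S_T(\mathbf j')$.*

*Proof.* See Appendices A.2 and A.3. ∎

To see where counts come from, suppose a node has $p\ge1$ red edges and $q\ge1$ blue edges. The node sees the ratio $p:q$. One of its red edges sees the ratio $(p-1):q$, because the mask excludes that edge itself. The two ratios determine $p$ and $q$. The difficulty is to extend this to nodes that see only one color, to the whole input, and to all orders within a constant number of rounds.

The colorings make sense for features in any set. If we use the colors $\mathsf M_t$ as features, the new round-$u$ mean colors are equivalent to $\mathsf M_{t+u}$. Hence the implications from $\mathsf M$ to $\mathsf S$ in Theorem 1 also hold for $t$-heterogeneous inputs, with $t$ further rounds of $\mathsf M$. We call this *shifting*.

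## 4 Linear-Time Transformers and Message Passing

We now show that layer (1) is as cheap as message passing, and then compare the depths of the two models.

### 4.1 Exact kernel attention

To obtain linear time, Section 4.3 of [1] replaces each mask by its union over all queries. After this change, a node's update depends only on its own state and on sums shared by the whole input. Two nodes of one graph with equal features then stay equal at every depth, whatever their degrees. The proof of Theorem 2 in [1] sums over the true neighbors, so it uses the exact masks. These masks can be kept at the same asymptotic cost.

**Proposition 2.** *For fixed order, widths and number of heads, layer (1) with kernel attention can be evaluated exactly in $\mathcal O(m)$ arithmetic operations.*

*Proof.* Fix a head and a pattern $\mu$. It suffices to sum $x_{\mathbf i}=\phi(\mathbf K_{\mathbf i})\otimes(1,\mathbf A_{\mathbf i})$ over each mask. The pattern $\mu$ prescribes $\operatorname{pat}(\mathbf i)$ and $\operatorname{pat}(\mathbf j)$, and ties some entries of $\mathbf i$ to entries of $\mathbf j$. The remaining, *free* entries of $\mathbf i$ must avoid $\mathbf j$.

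For each key $\mathbf i$ of the prescribed pattern and each set $S$ of its free entries, add $x_{\mathbf i}$ to a table entry $W[\tau,S]$, where $\tau$ lists the tied entries. For a query $\mathbf j$ with tied entries $\tau$, return $\sum_S(-1)^{|S|}W[\tau,S]$, where $S$ ranges over the sets of its untied entries. A key with tied entries $\tau$ receives coefficient $1$ if its free entries avoid $\mathbf j$, and $0$ otherwise. Each token touches at most $2^k$ table entries. Since $n\le m$, radix sorting matches their indices in $\mathcal O(m)$ time. ∎

Related inclusion–exclusion bases for dense equivariant linear layers appear in [16].

### 4.2 Comparison to message passing

**Theorem 2.** *Let $T\ge1$, and let $F$ be a continuous function on the tokens of a compact family that is determined by $\mathsf S_T$. For example, $F$ may be any $T$-step network (2). Then $F$ is a uniform limit of each of the following.*

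1. *Unnormalized Transformers with $T$ layers.*
2. *Normalized Transformers with $\max(T,2)$ layers, if $k=2$ and all inputs are heterogeneous.*
3. *Normalized Transformers with $\max(T,2)+3$ layers, for any $k$, if all inputs are heterogeneous.*

*In case 1, and in case 2 with $T\ge2$, these are the only functions that such Transformers approximate. For $t$-heterogeneous inputs, the approximations in cases 2 and 3 hold with $t$ additional layers.*

*Proof.* Case 1 is Proposition 1. For cases 2 and 3, Theorem 1 shows that the mean colors of the stated round determine $\mathsf S_T$, and Proposition 1 applies. The converse follows from Proposition 1 because $\mathsf S_T$ determines $\mathsf M_T$. The last claim follows by shifting. ∎

As in [1], the inclusion of ordinary message passing [3] is strict, since one attention layer can read features in another connected component. The next result shows how much room is left in Theorem 2.

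**Proposition 3.** *In each of the following cases, some $T$-step network (2) cannot be approximated on some finite family.*

1. *Any $k$ and $T$, heterogeneous inputs, and fewer than $T$ layers of either kind.*
2. *$k=2$, $T=1$, heterogeneous inputs, and one normalized layer.*
3. *$k\ge3$, any $T$, heterogeneous inputs, and at most $T$ normalized layers.*
4. *Any $k$, $T=1$, constant features, and any number of normalized layers.*

*Proof.* See Appendix A.4. ∎

On graphs there is an all-or-nothing alternative, and one round decides it.

**Corollary 1.** *Every graph is either $1$-heterogeneous, or receives the same output on all edges, up to orientation, from every normalized Transformer. On compact families of the first kind, $\max(T,2)+1$ normalized layers approximate any $T$ message-passing steps.*

For example, take constant features. Every tree other than a star is of the first kind, because it has an edge at a leaf and an edge between two non-leaves. Every graph of minimum degree at least three is of the second kind.

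Finally, view two inputs as relational structures with one $k$-ary relation for each feature value that occurs. Such a structure is *acyclic* if it has a join tree.

**Corollary 2.** *Let $G$ be $t$-heterogeneous for some $t$, and let $G'$ be arbitrary. Some normalized Transformer has different average outputs on $G$ and $G'$ if and only if some connected acyclic structure has different numbers of homomorphisms to them.*

Both corollaries are proved in Appendix A.5. The second uses the theorem of Scheidt and Schweikardt [17] on relational color refinement.

## 5 Discussion

Normalization costs a sparse higher-order Transformer no expressive power on heterogeneous inputs. For graphs and $T\ge2$ it also costs no depth. At higher orders it costs a number of layers bounded independently of the order, the input size and $T$.

There are three limitations. First, for $k\ge3$ and $T\ge2$, we only locate the optimal depth between $T+1$ and $T+3$. Second, as in the universal approximation argument of [1], the network depends on the compact family and the accuracy. We give no bounds on its width or numerical precision, and make no claim about training. Third, the counting argument uses the tokens of all faces, so it does not cover models that keep only the largest hyperedges.

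## A Appendix: Proofs

### A.1 Proof of Proposition 1 (Section 3.1)

Necessity follows by induction on depth. A normalized head depends only on the query's previous color and on the distribution of previous colors in its mask. An unnormalized head depends on the multiset instead. The MLP at $\mathbf j$ reads only the heads at the tokens $\mathbf j\circ f$.

For sufficiency, let $\mathcal C_T$ be the algebra of continuous real functions determined by the round-$T$ colors. We define a family $\mathcal H_T\subseteq\mathcal C_T$ that separates these colors. It consists of the pattern indicators and the scalar heads below, for all $\mu$, evaluated at all $\mathbf j\circ f$.

*The case $T=1$.* Let the input projection output $x_{\mathbf i}=(1,(\mathbf A_{\mathbf i\circ f})_f)$. Within a mask the pattern is fixed, so $x_{\mathbf i}$ represents the initial color. Use the heads with constant query $q$, key $(b+ay_{\mathbf i})u$, and value $1$ or $y_{\mathbf i}$. Here $a,b\in\mathbb R$, and $y_{\mathbf i}$ is any linear functional of $x_{\mathbf i}$. The value $1$ detects empty masks.

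Take two different nonempty multisets, or two different distributions, of vectors $x_{\mathbf i}$. Choose the functional to be injective on the union of their supports. The resulting finitely supported measures on $\mathbb R$ differ in some moment. Let $\Delta\ne0$ be the difference of their first unequal moments.

In the unnormalized case, let this moment have order $p$. By Taylor's theorem, the two values of $\sum\psi(b+ay_{\mathbf i})$ differ by
$$\frac{\psi^{(p)}(b)}{p!}\Delta\,a^p+\mathcal O(a^{p+1}).\tag{3}$$
In the normalized case, let the moment have order $p+1$. The head equals $\mathbb E[y\,\psi(b+ay)]/\mathbb E[\psi(b+ay)]$. The two numerators differ by (3). The two denominators differ by $\mathcal O(a^{p+1})$ and tend to $\psi(b)>0$. In either case, choose $b$ in the interval of smoothness with $\psi^{(p)}(b)\ne0$. The heads then differ for small $a\ne0$.

*The case $T>1$.* Use constant queries and keys, with any value function in $\mathcal C_{T-1}$. By induction, this algebra separates the previous colors. It therefore contains a function equal to $1$ on a given color and $0$ on finitely many others. These heads separate the distributions, respectively the multisets, of previous colors.

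*Approximation.* Two tokens have the same round-$T$ color exactly when all members of $\mathcal H_T$ agree on them. Apply the Stone–Weierstrass theorem to the compact image of the tokens in $\mathbb R^{\mathcal H_T}$. Each coordinate of $F$ is then uniformly approximated by a polynomial in finitely many members of $\mathcal H_T$.

For $T>1$, the first $T-1$ layers approximate the finitely many value functions, by induction. Masks have bounded size on the family, so the errors in the heads can be made arbitrarily small. Layer $T$ writes these heads into separate channels. Its MLP reads them at all $\mathbf j\circ f$, and obtains the pattern indicators from its biases. ReLU networks with one hidden layer are dense in the continuous functions on a compact set [18]. Thus the MLP can approximate the polynomials and write them into channels that the attention leaves zero. ∎

### A.2 Proof of Theorem 1, part 1 (Section 3.2)

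Fix $1\le r\le k$. Paint the $r$-faces of all inputs red or blue by a rule that depends only on their $\mathsf M_0$ color and not on their ordering. Put $e_R=(1,0)$ and $e_B=(0,1)$, and let $e_\rho$ be the vector for the paint of an $r$-face $\rho$.

For a face $\tau$, let $D(\tau)\in\mathbb N^2$ count the red and blue $r$-faces containing $\tau$, and let $|D(\tau)|$ be their total number. Call $\tau$ *mixed* if both coordinates are positive, and *pure* if exactly one is. For faces $\tau\subseteq\sigma$, let $Y(\sigma,\tau)$ similarly count the $r$-faces that meet $\sigma$ exactly in $\tau$. Inclusion–exclusion gives
$$Y(\sigma,\tau)=\sum_{\tau\subseteq\eta\subseteq\sigma}(-1)^{|\eta\setminus\tau|}D(\eta),\qquad D(\sigma)=\sum_{\tau\subseteq\eta\subseteq\sigma}(-1)^{|\eta\setminus\tau|}Y(\eta,\tau).\tag{4}$$

Primes refer to a second input, possibly the same one. Subfaces of two ordered faces correspond by position. Write $X\sim X'$ if $X'=\lambda X$ for some $\lambda>0$.

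We repeatedly use the following consequence of the definition of the colors. Let $\tau\subseteq\eta\subseteq\sigma$ with $\eta\ne\emptyset$. Then $\mathsf M_{t+1}(\sigma)$ determines the distribution of $\mathsf M_t$ over the ordered $s$-faces that begin with $\tau$ and meet $\eta$ exactly in $\tau$. Every such face has the same number of these orderings. In particular,
$$\mathsf M_1(\sigma)=\mathsf M_1(\sigma')\ \Longrightarrow\ Y(\eta,\tau)\sim Y'(\eta',\tau').\tag{5}$$
Taking $\eta=\tau$ shows that $\mathsf M_1$ determines whether a nonempty face is mixed, pure red or pure blue. Note that (5) does not apply to $D(\emptyset)$.

**Lemma 1.** *If $X$ and $e$ are linearly independent, $X\sim X'$, and $X-e\sim X'-e$, then $X=X'$.*

*Proof.* Write $X'=\lambda X$ and $\lambda X-e=\nu(X-e)$. Independence gives $\lambda=\nu=1$. ∎

**Lemma 2.** *Suppose $\mathsf M_1(\eta)=\mathsf M_1(\eta')$ and $D(\eta)\ne0$. Let $\tau\subsetneq\eta$, possibly empty, be such that $\tau$ and $\tau'$ are mixed and $\tau\cup\{v\}$ is pure for all $v\in\eta\setminus\tau$. Then*
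$$D(\tau)-D(\eta)\sim D'(\tau')-D'(\eta').$$
*If also $D(\tau)=D'(\tau')$, then $D(\eta)=D'(\eta')$.*

*Proof.* Some $r$-face contains $\eta$; say it is red. Then every $\tau\cup\{v\}$ is pure red, so all blue faces containing $\tau$ avoid $\eta\setminus\tau$. For $\tau\subsetneq\sigma\subseteq\eta$, the blue coordinate of $Y(\sigma,\tau)$ therefore equals that of $D(\tau)$. The same holds in the second input. By (5), we have $Y'(\sigma',\tau')=\lambda Y(\sigma,\tau)$, where $\lambda$ is the ratio of the blue coordinates of $D'(\tau')$ and $D(\tau)$. The second identity in (4) gives $D'(\eta')-D'(\tau')=\lambda(D(\eta)-D(\tau))$. Both claims follow. ∎

The next lemma makes the number of rounds independent of $k$. We construct weights of total mass one, so that their average is the reciprocal of a count. This follows the idea of Knuth's estimator for the size of a tree [19]. Here the weights must be determined by mean colors.

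**Lemma 3.** *For nonempty mixed faces $\tau$, the color $\mathsf M_3(\tau)$ determines $D(\tau)$.*

*Proof.* For $1\le s<r$, we construct a function $g_s$ on ordered $r$-faces, determined by $\mathsf M_2$, such that
$$\sum_{\rho\text{ begins with }\tau}g_s(\rho)=1\tag{6}$$
for every mixed ordered $s$-face $\tau$ of every input. The average of $g_s$ over these $\rho$ is then $1/((r-s)!\,|D(\tau)|)$, and $\mathsf M_3(\tau)$ determines this average. Together with (5), this proves the lemma.

We use downward induction on $s$. A *child* of $\tau$ is an ordered $(s+1)$-face $\tau v$ with $D(\tau v)\ne0$. There are three cases, and $\mathsf M_2(\tau)$ determines which one holds.

*Case 1: all children are pure.* This includes $s=r-1$. Let $\rho$ begin with $\tau$, and suppose $\mathsf M_1(\rho)=\mathsf M_1(\rho')$. Lemma 2 gives $D(\tau)-e_\rho\sim D'(\tau')-e_\rho$, and (5) gives $D(\tau)\sim D'(\tau')$. By Lemma 1, $\mathsf M_1(\rho)$ determines $D(\tau)$. Set $g_s(\rho)=1/((r-s)!\,|D(\tau)|)$.

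In the other two cases, we find weights $\omega(\tau v)$ that are determined by $\mathsf M_2(\tau v)$, vanish on pure children, and sum to one. For $\rho$ beginning with $\tau v$, set $g_s(\rho)=\omega(\tau v)g_{s+1}(\rho)$, read as zero when $\tau v$ is pure. Then (6) follows by induction.

*Case 2: there are $p\ge1$ mixed children and $q\ge1$ pure children.* For a mixed child, $\mathsf M_2(\tau v)$ determines both $(p,q)$ and $(p-1,q)$ up to $\sim$. By Lemma 1 it determines $p$. Give each mixed child the weight $1/p$.

*Case 3: all children are mixed.* For an $r$-face $\rho\supseteq\tau$, introduce variables $z_v$ for $v\in\rho\setminus\tau$, and put
$$\big(R(z),B(z)\big)=\sum_{\pi\supseteq\tau,\ |\pi|=r}e_\pi\prod_{v\in(\pi\cap\rho)\setminus\tau}z_v,$$
where $\pi$ ranges over faces. Both polynomials are nonzero and have degree at most one in each variable.

Order $\rho$ so that it begins with $\tau$. We claim that $\mathsf M_1(\rho)$ determines the rational function $R/B$. Suppose $\rho'$ has the same color, and consider $RB'-R'B$, which has degree at most two in each variable. To each variable apply one of three functionals: evaluation at $0$, evaluation at $1$, or extraction of the coefficient of $z_v^2$. Let $\eta$ consist of $\tau$ and the nodes given the third functional. Let $\sigma$ consist of $\eta$ and the nodes given the first. The result is
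$$\det\big(Y(\sigma,\eta),Y'(\sigma',\eta')\big),$$
which vanishes by (5), since $\sigma\supseteq\tau\ne\emptyset$. The three functionals form a basis of the dual of the space of univariate polynomials of degree at most two. Hence $RB'-R'B=0$, as claimed.

Let $I(\rho)$ be the set of $v$ such that $R/B$ depends on $z_v$. The monomial $\prod_vz_v$ occurs in exactly one of $R$ and $B$, so $I(\rho)\ne\emptyset$. Write $R=PR_0$ and $B=PB_0$ with $R_0,B_0$ coprime. The pair $(R_0,B_0)$ is determined by $R/B$ up to a common scalar. If $v\in I(\rho)$, then $z_v$ occurs in $R_0$ or $B_0$. Degrees add under multiplication, so $z_v$ does not occur in $P$. Therefore
$$\frac{|D(\tau v)|}{|D(\tau)|}=\frac{\partial_v(R+B)(\mathbf 1)}{(R+B)(\mathbf 1)}=\frac{\partial_v(R_0+B_0)(\mathbf 1)}{(R_0+B_0)(\mathbf 1)},\tag{7}$$
and $\mathsf M_1(\rho)$ determines this ratio.

Summing over unordered $r$-faces, define
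$$\omega(\tau v)=\frac1{|D(\tau)|}\sum_{\rho\supseteq\tau v}\frac{\mathbf 1[v\in I(\rho)]}{|I(\rho)|}.$$
These weights sum to one. Each is the product of $|D(\tau v)|/|D(\tau)|$ and the average of the summands. The color $\mathsf M_2(\tau v)$ determines that average. If the average is positive, the distribution recorded in $\mathsf M_2(\tau v)$ contains a color $\mathsf M_1(\rho)$ with $v\in I(\rho)$, and (7) gives the other factor. Thus $\mathsf M_2(\tau v)$ determines $\omega(\tau v)$. ∎

**Lemma 4.** *Suppose $\mathsf M_3(\eta)=\mathsf M_3(\eta')$. Then $D(\eta)=D'(\eta')$ if $\eta$ contains a mixed node. The same holds if $\emptyset$ is mixed and $D(\emptyset)=D'(\emptyset)$.*

*Proof.* Use (5) if $D(\eta)=0$, and Lemma 3 if $\eta$ is mixed. Otherwise choose an inclusion-maximal mixed subface $\tau$ of $\eta$. If $\tau\ne\emptyset$, Lemma 3 gives $D(\tau)=D'(\tau')$. If $\tau=\emptyset$, the second hypothesis gives the same equality. Now apply Lemma 2. ∎

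**Lemma 5.** *Suppose $\emptyset$ is mixed in $G$, and nodes $w$ of $G$ and $w'$ of $G'$ have equal $\mathsf M_4$ colors. Then $D(\emptyset)=D'(\emptyset)$.*

*Proof.* Write $D,D'$ for these vectors. Every nonempty ordered face of either input has a *partner* in the other with the same $\mathsf M_3$ color. In particular, $D'$ also has positive coordinates. Suppose $D\ne D'$, and let $L$ be the affine line through them. Then
$$D-X\sim D'-X\quad\Longrightarrow\quad X\in L\setminus\{D\}.\tag{8}$$
Moreover, $L$ cannot contain both $e_R$ and $e_B$, because $|D|\ge2$.

*Claim: if the nodes of an $r$-face $\rho$ are all pure or all mixed, then $e_\rho\in L$.* If they are all pure, apply Lemma 2 with $\tau=\emptyset$ and $\eta=\rho$, and then (8). If they are all mixed, Lemma 4 gives $D(\eta)=D'(\eta')$ for all nonempty $\eta\subseteq\rho$. By (4),
$$Y'(\sigma',\emptyset)-Y(\sigma,\emptyset)=D'-D\qquad(\sigma\subseteq\rho).$$
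By (5), each $Y(\sigma,\emptyset)$ with $\sigma\ne\emptyset$ is thus a multiple of $D'-D$. By the second identity in (4), so is $e_\rho-D$. This proves the claim.

We may assume $e_R\notin L$. Every red face then has both a mixed and a pure node. Let $X$ be the pair consisting of the number of mixed nodes and the number of other nodes. Comparing one node of each kind with its partner gives
$$X-(1,0)\sim X'-(1,0),\qquad X-(0,1)\sim X'-(0,1).$$
If $X\ne X'$, the line through them would contain both unit vectors, which is impossible. Hence $n=n'$. The colors $\mathsf M_4(w)=\mathsf M_4(w')$ now show that the multisets of $\mathsf M_3$ node colors agree.

Let $\xi(\rho)$ be the number of mixed nodes of an $r$-face $\rho$. It is determined by $\mathsf M_1(\rho)$. By Lemma 3, the total
$$\sum_\rho\xi(\rho)=\sum_{v\text{ mixed}}|D(v)|$$
is the same in both inputs. Take a mixed node $v$ and a partner $v'$. They have $D(v)=D'(v')$, the same average of $\xi$ over the $r$-faces containing them, and the same average over those avoiding them. By subtraction, the totals of $\xi$ over the $r$-faces avoiding them agree.

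If this total is positive, the numbers of avoiding faces agree. Then (5) gives $D-D(v)=D'-D(v)$, a contradiction.

If it is zero, every $r$-face avoiding $v$ has only pure nodes, and is therefore blue. By (5) and (8), we have $D(v)\in L\setminus\{D\}$, so such a face exists. The claim gives $e_B\in L$. But $L$ passes through $D$ and is parallel to $D-D(v)$, which is a multiple of $e_B$. All points of $L$ thus have the same positive red coordinate, so $e_B\notin L$. This is again a contradiction. ∎

*Proof of part 1.* Since $T+3\ge5$, some nodes $w$ of $G$ and $w'$ of $G'$ have equal $\mathsf M_5$ colors. The two inputs therefore have the same rank $r$. From now on, "determines" refers only to tokens of $G$ and $G'$. Let $n_s(\eta)$ be the number of $s$-faces containing $\eta$. We show, for all $1\le s\le r$, that
$$n_s(\emptyset)=n'_s(\emptyset),\qquad\text{and}\qquad \mathsf M_4(\eta)\text{ determines }n_s(\eta)\text{ for }\eta\ne\emptyset.\tag{9}$$

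For $s=r$, paint red the faces that are alike in round $0$ to a fixed $r$-face of $G$, and paint the others blue. By heterogeneity, $\emptyset$ is mixed. Lemmas 5 and 4 give (9), even with $\mathsf M_3$ in place of $\mathsf M_4$.

Let $s<r$. Suppose first that some $s$-face of $G$ lies in no $r$-face. Paint the $s$-faces according to whether they lie in an $r$-face. Both paints occur, and $\mathsf M_1$ determines the paint. Lemmas 5 and 4, applied to $s$-faces and shifted by one round, give (9).

Otherwise every $s$-face of $G$ lies in an $r$-face. The same holds in $G'$, which has the same set of $\mathsf M_1$ colors. Double counting gives
$$n_s(\eta)=\sum_{\rho\supseteq\eta,\ |\rho|=r}\ \ \sum_{\eta\subseteq\sigma\subseteq\rho,\ |\sigma|=s}\frac1{n_r(\sigma)}.$$
The inner sum is determined by $\mathsf M_3(\rho)$, when $\rho$ is ordered to begin with $\eta$. For $\eta\ne\emptyset$, the color $\mathsf M_4(\eta)$ determines both its average and the number $n_r(\eta)$ of outer terms. For $\eta=\emptyset$, split the outer sum according to whether $\rho$ contains $w$, respectively $w'$. In each part, the number of terms and their average agree in the two inputs. This proves (9).

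A mask $N_\mu(\mathbf i)$ compatible with $\operatorname{pat}(\mathbf i)$ contains $(s-|\tau|)!$ tokens for each $s$-face that meets the face of $\mathbf i$ exactly in $\tau$. Here $\mu$ prescribes $s$ and the positions of $\tau$. By (9) and inclusion–exclusion, $\mathsf M_4(\mathbf i)$ determines all the sizes $|N_\mu(\mathbf i\circ f)|$.

Finally, $\mathsf M_{u+3}$ determines $\mathsf S_u$ for every $u\ge0$. This is clear for $u=0$. If it holds for $u$, then $\mathsf M_{u+4}$ determines the distribution of $\mathsf S_u$ in each mask, as well as the size of the mask. It therefore determines $\mathsf S_{u+1}$. Take $u=T$. ∎

### A.3 Proof of Theorem 1, part 2 (Section 3.2)

Keep the notation of Appendix A.2, with $k=r=2$. By (5) and Lemma 1,
$$\mathsf M_1(ab)\text{ determines }D(a)\text{ whenever }ab\text{ is an edge and }a\text{ is mixed}.\tag{10}$$
For graphs, we can reduce the four rounds of Lemma 5 to two.

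**Lemma 6.** *Suppose $\emptyset$ is mixed in $G$, and nodes $w$ of $G$ and $w'$ of $G'$ have equal $\mathsf M_2$ colors. Then $D(\emptyset)=D'(\emptyset)$.*

*Proof.* Partners now have equal $\mathsf M_1$ colors. Write $D=(R,B)$ and $D'=(R',B')$ for the two vectors, and note that all four numbers are positive. Suppose $D\ne D'$, and let $L$ be the line through them. The claim in Lemma 5 still holds, with (10) in place of Lemma 4.

Call a paint *split* if its unit vector is not on $L$. In both graphs, every edge of a split paint joins a mixed node to a pure node. At least one paint is split, say red. Let $\mathcal A$ be the set of mixed nodes and $\mathcal B$ the set of pure red nodes. For $a\in\mathcal A$, let $p_a$ be its red degree. Then $R=\sum_{a\in\mathcal A}p_a$. By (10), (5) and (8), each $D(a)$ lies in $L\setminus\{D\}$.

If blue is also split, then $D=\sum_{a\in\mathcal A}D(a)$, so $|\mathcal A|\ge2$. Both $D$ and the average $D/|\mathcal A|$ lie on $L$, and hence $0\in L$. If blue is not split, then $(0,1)\in L$. Thus
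$$L=\{(x,\theta x+\gamma):x\in\mathbb R\},\qquad\theta\ge0,$$
where $\gamma=0$ if blue is split and $\gamma=1$ otherwise. In particular, $R\ne R'$, and $p_a<R$ for all $a\in\mathcal A$.

If $\theta=0$, each graph has exactly one blue edge, and this edge contains all its mixed nodes. The two blue edges are partners. By (10), we get $R=R'$, a contradiction. Hence $\theta>0$.

Take a red edge $ab$ with $a\in\mathcal A$. Write $p=p_a$, and let $d_b$ be the degree of $b$. Then
$$Y(ab,a)=(p-1,\ \theta p+\gamma),\qquad Y(ab,\emptyset)=\big(R-p-d_b+1,\ \theta(R-p)\big).$$
On passing to a partner, the first vector is unchanged. The second is multiplied by $(R'-p)/(R-p)\ne1$. Their sum $Y(b,\emptyset)$ keeps its direction by (5). The two vectors must therefore be linearly dependent, which gives
$$d_b-1=(R-p)\frac{\theta+\gamma}{\theta p+\gamma}\ \ge\ \frac{R-p}{p}.$$
So $p\,d_b\ge R$. If $a$ has the smallest red degree in $\mathcal A$, then also $R\ge p|\mathcal A|\ge p\,d_b$, and equality holds throughout. All mixed nodes consequently have the same red degree $p$, and the same argument gives $d_b=|\mathcal A|$ for every $b\in\mathcal B$.

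The red edges thus form the complete bipartite graph between $\mathcal A$ and $\mathcal B$, with $|\mathcal B|=p$ and $R=p|\mathcal A|$. By symmetry and (10), the same holds in $G'$ with the same $p$. Hence $|\mathcal B|=|\mathcal B'|$ and $|\mathcal A|\ne|\mathcal A'|$. On the other hand, $w$ and $w'$ are nodes of the same kind, and their $\mathsf M_2$ colors give
$$\big(|\mathcal A\setminus\{w\}|,\ |\mathcal B\setminus\{w\}|\big)\sim\big(|\mathcal A'\setminus\{w'\}|,\ |\mathcal B'\setminus\{w'\}|\big).$$
This forces $\mathcal B=\{w\}$ and $\mathcal B'=\{w'\}$.

If blue were split, the same argument with the paints exchanged would make $w$ pure blue. Therefore $\gamma=1$, and $p=1$. There are $R$ mixed nodes, each with $\theta+1$ blue edges. The edges avoiding $w$ are exactly the $\theta R+1$ blue edges. Their average number of mixed endpoints is
$$\frac{(\theta+1)R}{\theta R+1}.$$
This average is determined by $\mathsf M_2(w)$ and is strictly increasing in $R$. Hence $R=R'$, a contradiction. ∎

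*Proof of part 2.* We need only the implication from $\mathsf M_T$ to $\mathsf S_T$. Choose corresponding nodes $w,w'$ of $\mathbf j,\mathbf j'$, and paint the edges as in part 1. Lemma 6 gives $D(\emptyset)=D'(\emptyset)$. Again restrict "determines" to tokens of $G$ and $G'$.

The $\mathsf M_1$ color of an edge determines the degrees of its endpoints. For mixed endpoints this is (10), and for pure endpoints it is Lemma 2 with $\tau=\emptyset$. Hence the $\mathsf M_2$ color of a node determines its degree. The edge masks of $w$ and $w'$ thus have equal sizes, so the multisets of $\mathsf M_1$ colors of ordered edges agree.

The number of non-isolated nodes is $\sum_{(a,b)}1/\deg(a)$, summed over ordered edges, so it also agrees. The non-isolated nodes form the same positive fraction of the nodes other than $w$ as of the nodes other than $w'$. Therefore $n=n'$, and the multisets of $\mathsf M_1$ node colors agree.

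The mask sizes at a token depend only on $n$, $m$ and the degrees of its nodes. Thus $\mathsf M_1$ determines $\mathsf S_1$ on edges and on isolated nodes. On all tokens, $\mathsf M_2$ determines the mask sizes and $\mathsf S_1$. In particular, the multisets of $\mathsf S_1$ colors agree on ordered edges and on isolated nodes. They also agree on the other nodes: the number of nodes of a given color is the number of ordered edges starting at that color, divided by its degree.

It follows that $\mathsf M_2$ determines $\mathsf S_2$. For a mask of edges, we know its size and its distribution of $\mathsf S_1$ colors. A mask of nodes consists either of one node of the query or of all nodes outside it. In the second case, we subtract the query's nodes from the common multiset. Induction as in part 1 now shows that $\mathsf M_u$ determines $\mathsf S_u$ for all $u\ge2$. ∎

### A.4 Proof of Proposition 3 (Section 4.2)

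By the necessity direction of Proposition 1, it suffices to find tokens with equal colors that message passing separates.

Consider one input with two disjoint paths $v_0\dots v_\ell$ and $v'_0\dots v'_\ell$, attached to other faces only at $v_0$ and $v'_0$. Suppose corresponding path tokens have equal colors in round $t$. Then corresponding tokens on $v_i\dots v_\ell$ and $v'_i\dots v'_\ell$ have equal colors in round $t+i$, for either coloring. Indeed, a token on $v_{i+1}\dots v_\ell$ meets only tokens on $v_i\dots v_\ell$. Its remaining masks are obtained by deleting the tokens it meets from the common input. The statement follows by induction. We use it with $\ell=T-1$.

*Part 1.* Attach a leaf of feature $1$ to $v_0$ and a leaf of feature $0$ to $v'_0$. Set all other features to zero. The input is heterogeneous, and $v_\ell,v'_\ell$ have equal colors in round $T-1$. Summing over neighbors $T$ times gives them the values $1$ and $0$.

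*Part 2.* Take the disjoint union of a $4$-cycle with alternating red and blue edges and a $K_5$ decomposed into a red and a blue $5$-cycle. Give all nodes the same feature. Every node sees the ratio $1:1$ in each edge mask, so all nodes have the same $\mathsf M_1$ color. Their degrees are $2$ and $4$.

*Part 3.* Attach two $3$-faces at $v_0$ and four at $v'_0$, otherwise disjoint. In each group, give feature $1$ to the tokens whose set of entries is one of a chosen half of these faces. Set all other features to zero. Corresponding path tokens have the same empty masks, and every nonempty mask of $3$-faces at these tokens has ratio $1:1$. They therefore have equal $\mathsf M_1$ colors, and so $\mathsf M_T(v_\ell)=\mathsf M_T(v'_\ell)$. Counting incident $3$-faces and then summing over neighbors $T-1$ times gives the values $2$ and $4$.

*Part 4.* In a complete $k$-uniform hypergraph on at least $2k$ nodes, every mask compatible with the query's pattern is nonempty. For $k=2$, the same holds in every graph of minimum degree at least three. With a common constant feature, induction shows that $\mathsf M_t(\mathbf j)$ depends only on $t$ and $\operatorname{pat}(\mathbf j)$ across all these inputs. Their node degrees differ. ∎

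### A.5 Proofs of Corollaries 1 and 2 (Section 4.2)

*Proof of Corollary 1.* The depth bound is part of Theorem 2. Suppose all edges are alike in round $1$. The ordered edges then have $\mathsf M_1$ colors $c$ and $\bar c$, exchanged by reversal. If $c\ne\bar c$, orient every edge so that it has color $c$. There are three cases.

1. We have $c=\bar c$.
2. We have $c\ne\bar c$, and every non-isolated node is a source or a sink.
3. We have $c\ne\bar c$, and some node has both an incoming and an outgoing edge.

In case 3, all non-isolated nodes have the same $\mathsf M_1$ color, since $c$ determines the colors of tails and heads. No node is a leaf, since $c$ also records whether a tail or a head is a leaf. The $\mathsf M_0$ colors must then distinguish the two orientations, as otherwise $c=\bar c$. Hence every non-isolated node has both incoming and outgoing edges. By Lemma 1, the color $c$ determines the outdegree and indegree of a tail. These degrees are therefore the same at all non-isolated nodes.

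Partition the tokens by $\mathsf M_1$, and in case 2 also separate sources from sinks. The class of $\mathbf j$ determines the classes of all $\mathbf j\circ f$. It also determines the distribution of classes in each mask, for the following reasons.

- Emptiness of a mask is recorded by $\mathsf M_1$.
- The masks of nodes are determined by the classes of the query's own nodes.
- The mask of edges disjoint from the query is closed under reversal, so it is uniform on $\{c,\bar c\}$.
- A mask of edges sharing exactly one node with the query has a single known color in cases 1 and 2. In case 3, its distribution is given by the common degrees.

By induction, this partition refines every $\mathsf M_t$. All edges thus stay alike, and Proposition 1 completes the proof. ∎

*Proof of Corollary 2.* Relational color refinement initially colors a tuple by its pattern and the relations containing it. Each round adds the multiset of pairs (overlap pattern, previous color) over all tuples meeting it. Theorem A of [17] states that the color multisets of two structures differ in some round if and only if some connected acyclic structure has different numbers of homomorphisms to them.

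The color $\mathsf S_u$ determines the relational color in round $u$. Conversely, suppose the relational color multisets agree in all rounds, and take a round that is stable on both inputs jointly. Each $\mathbf j\circ f$ is a tuple meeting $\mathbf j$ that is identified by its overlap pattern. The masks disjoint from $\mathbf j$ are obtained by subtraction from the common multiset. By induction, the stable relational color determines every $\mathsf S_u$. Hence the homomorphism counts agree exactly when the multisets of $\mathsf S_u$ colors agree for all $u$.

If these multisets agree, so do the average outputs of all Transformers. If they differ in round $u$, no token of $G$ shares its $\mathsf S_{u+1}$ color with a token of $G'$. By Theorem 1 and shifting, the two inputs have disjoint sets of mean colors in some round. Proposition 1 then gives a normalized Transformer with output below $1/3$ on every token of $G$ and above $2/3$ on every token of $G'$. ∎
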